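\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\TT}{\mathbb T}
\newcommand{\I}{\mathcal I}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\up}[1]{\lceil #1\rceil}

\title{Dynkin ghost games and the selection of\\ a Pareto-dominant equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
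We consider preemption games between $n\geq2$ asymmetric players, with continuous payoffs and information, in which ties are resolved by a fixed priority. Equilibrium values are understood as limits of payoffs of approximate equilibria, and include all Nash payoffs. Unless immediate preemption is unavoidable, the game with certain competition has a Pareto-dominant equilibrium value. We prove that, under a non-degeneracy condition, \emph{uncertain competition selects this value}: if each player gives positive probability to having no rival, then every equilibrium pays every player at least as much, and all equilibrium values converge to it as competition becomes certain. The condition holds for ghost games driven by a regular one-dimensional diffusion, with standard integrability and strictly partial consolation. For supermartingale consolation in any dimension, it holds for all but countably many sizes of a bonus to the first stopper.
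\end{abstract}

\section{Introduction}

A firm that postpones an investment risks being overtaken, and the risk is greater if its rival fears being overtaken too. Such fears can sustain each other, so preemption games often have several equilibria. Since Fudenberg and Tirole \cite{FT}, it has been customary to assume that the players coordinate on the Pareto-dominant one. Nothing in the game itself forces them to do so.

In a \textbf{ghost game}, each player is unsure whether the rival exists. Ekstr\"om and Wang \cite{EW} formulated such games with asymmetric payoffs, with consolation for a forestalled player, and with ties awarded to a designated player. Asymmetry and consolation make their model a perturbation of a leader--follower game of the classical kind. We ask which equilibria of the classical game survive this perturbation when the doubt is small.

The answer is an \textbf{equilibrium selection} theorem. We work with $n$ players, continuous payoffs and information, ties resolved by priority, and no war of attrition (Assumption~\ref{ass}). Call a stopping time \emph{sustainable} if all players are willing to wait for it and at most one of them then strictly prefers leading to following. If no such time exists, the game with certain competition ends at once. Otherwise there is a largest one, with payoff vector $v$, and we prove the following (Theorem~\ref{main}).
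\begin{itemize}
\item[(i)] With certain competition, $v$ is an equilibrium value and dominates all others.
\item[(ii)] If the game is non-degenerate and each player gives positive probability, however small, to having no rival, then \emph{every} equilibrium value is at least $v$.
\item[(iii)] Under the conditions of (ii), \emph{all} equilibrium values converge to $v$ as competition becomes certain, at whatever relative rates the doubts vanish.
\end{itemize}
Equilibrium values are limits of payoffs of approximate equilibria (Definition~\ref{eq}). They always exist, and they include the payoffs of all Nash equilibria.

Non-degeneracy (Definition~\ref{robust}) cannot simply be dropped. In the model of \cite{EW}, however, it is automatic for regular diffusions under standard integrability conditions, provided that consolation is strictly partial. The selected time is then the exit time from an explicitly described interval. We also verify non-degeneracy for the standard investment duopoly under the strict form of the usual condition for joint investment. With identical firms, any doubt on both sides then leaves the late joint investment as the only Nash equilibrium.

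The reason for (ii) is that the last premature stop cannot be justified. A player who expects no further early stops prefers to wait, and this preference affects the payoff because the rival may be absent. In continuous time there is usually no last stop, and we replace backward induction by an exponentially weighted estimate along the order in which the stops occur.

\subsection{Literature review}

Ghost games are due to De Angelis and Ekstr\"om \cite{DE}. They construct an equilibrium for a common payoff without consolation, and \cite{EW} constructs equilibria in several further cases. Other kinds of private information in preemption games are studied in \cite{BM} and \cite{LP}. Our results concern all equilibria and do not require any of them to be known explicitly.

For certain competition, multiplicity and Pareto ranking are studied in \cite{FT}, \cite{HK}, \cite{PK} and \cite{S2}; see \cite{RS} for the general framework. Closest to (i) is Steg \cite{S1}, who finds a payoff-maximal equilibrium in symmetric timing games from the latest sustainable preemption point. Our sustainable times are an asymmetric counterpart of that idea, and we borrow the word from there.

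Perturbing a game by a rare behavioural type goes back to \cite{KMRW}. Types that never stop appear in the centipede game of \cite{MP} and in the technology race of \cite{FK}. In repeated games of common interest, efficient play is selected by such perturbations in \cite{AS}, and for pure coordination games by asynchronous moves in \cite{LM}. Here the players have conflicting interests, and $v$ is in general below their single-player values. The independence of relative rates in (iii) contrasts with reputational wars of attrition \cite{AG}. We are not aware of an earlier result of the form (ii)--(iii) for preemption games.

\subsection{Preview}

Section~\ref{sec2} defines the game and its equilibrium values. Section~\ref{sec3} identifies $v$ and shows that it is an upper bound when competition is nearly certain. Section~\ref{sec4} proves the matching lower bound and the selection theorem. Non-degeneracy is established for the model of \cite{EW} in Section~\ref{sec5}, and for more general consolation in Section~\ref{sec6}.

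\section{Problem formulation}\label{sec2}

Let $(\Omega,\F,\mathbb F,\P)$ satisfy the usual conditions, with $\F_0$ trivial. We assume that every stopping time is predictable, so that all martingales are continuous. Brownian filtrations are the main example. Write $\T$ for the $[0,\infty]$-valued stopping times and $\E_t$ for expectation given $\F_t$.

There are $n\geq 2$ players. Player~$i$ receives $G^i_t$ by stopping first at time $t$, and the consolation $H^i_t$ if a rival does so. Put
\[
F^i:=G^i-H^i,\qquad Z^i:=G^i\vee H^i,\qquad \ell_i(\tau):=\inf\{t\geq\tau:F^i_t\geq0\}.
\]

\begin{ass}\label{ass}
The processes $G^i$ and $H^i$ are adapted, continuous on $[0,\infty]$ and of class (D), and they vanish at $\infty$. For every $\tau\in\T$, the process $H^i$ is a submartingale on $[\tau,\ell_i(\tau)]$.
\end{ass}

This assumption is in force throughout. Its second part excludes wars of attrition: a player who prefers following to leading loses nothing by waiting until that preference ends.

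A strategy of Player~$i$ is a non-decreasing, right-continuous, adapted process $\Gamma^i$ with values in $[0,1]$. Let $\gamma_i(u):=\inf\{t\geq0:\Gamma^i_t>u\}$. The player stops at $\gamma_i:=\gamma_i(U_i)$, where $U_i$ is uniform on $(0,1)$. The active rivals of Player~$i$ form a random set $\Theta_i\subseteq\{1,\dots,n\}\setminus\{i\}$, whose law is that player's \emph{belief}. All the $U_i$ and $\Theta_i$ are independent of each other and of $\F_\infty$. Set
\[
p_i:=\P(\Theta_i\text{ contains all rivals}),\qquad q_i:=\P(\Theta_i=\emptyset).
\]
For two players $q_i=1-p_i$. Competition is \emph{certain} if $p_i=1$ for all $i$.

As in \cite{EW}, the higher index wins a tie. We write $(t,i)\prec(s,j)$ if $t<s$, or if $t=s$ and $i>j$. Let $\chi_i(t)$ be the indicator of the event that $(t,i)\prec(\gamma_j,j)$ for all $j\in\Theta_i$, and let $\rho_i:=\min\{\gamma_j:j\in\Theta_i\}$, with $\min\emptyset=\infty$. Stopping at $t$ pays Player~$i$
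\begin{equation}\label{pay}
\pi_i(t):=H^i_{t\wedge\rho_i}+F^i_t\,\chi_i(t).
\end{equation}
The strategies of the rivals being fixed, we write $J_i(\tau):=\E[\pi_i(\tau)]$. Then $J_i(\gamma_i)=\int_0^1J_i(\gamma_i(u))\,du$.

Since a player cannot stop ``just before'' a rival, best responses need not exist. We therefore also admit approximate equilibria, possibly on a fine time grid. For a closed set $\TT\subseteq[0,\infty]$ containing $0$ and $\infty$, let $\up t:=\min\{s\in\TT:s\geq t\}$.

\begin{definition}\label{eq}
Let $\varepsilon\geq0$. A profile $(\gamma_1,\dots,\gamma_n)$ is an \emph{$\varepsilon$-equilibrium} if there is such a set $\TT$, with $e^{-t}-e^{-\up t}\leq\varepsilon$ for all $t$, for which all $\gamma_i(u)$ are $\TT$-valued and
\[
J_i(\tau)\leq J_i(\gamma_i)+\varepsilon\quad\text{for all $i$ and all $\TT$-valued }\tau\in\T.
\]
For given beliefs, an \emph{equilibrium value} is a limit of payoff vectors of $\varepsilon_k$-equilibria with $\varepsilon_k\to0$.
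\end{definition}

A $0$-equilibrium is exactly a Nash equilibrium in the sense of \cite{EW}.

\begin{lem}\label{exist}
For all beliefs, the set of equilibrium values is non-empty.
\end{lem}

\begin{proof}
Expected payoffs are bounded, so it suffices to find an $\varepsilon$-equilibrium for each $\varepsilon>0$. We approximate the filtration by a finite one, as in \cite{SS}. Take a sufficiently fine set $\TT=\{0=t_0<\dots<t_m\}\cup\{\infty\}$. At the cost of changing all expected payoffs by at most $\varepsilon/3$, we may assume that each $Y_k:=(G^i_{t_k},H^i_{t_k})_{i\leq n}$ takes finitely many values, with coordinates bounded by some $c$. Put $\xi_m:=Y_m$ and, going backwards, $\xi_k:=(Y_k,\kappa_k)$. Here $\kappa_k$ is an $\F_{t_k}$-measurable probability vector that takes finitely many values and is within $\delta$, in total variation, of the law of $\xi_{k+1}$ given $\F_{t_k}$.

The game driven by the Markov chain that starts at $\xi_0$ and has transitions $\kappa_k$ is finite. By Nash's theorem it has an equilibrium, in which each $\Gamma^j_{t_k}$ is a function of $(\xi_0,\dots,\xi_k)$. Use the same functions in the original game. After averaging over $\Theta_i$ and the $U_j$, the payoff from stopping at $t_k$ is a function of $(\xi_0,\dots,\xi_k)$ bounded by $c$. The same holds for the time $\infty$, with $k=m$. By backward induction, the value of the prescribed strategy and the best-response value each differ by at most $2mc\delta$ from those in the finite game. Now take $\delta$ small.
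\end{proof}

We record two facts for later use. Let $\mathbb G=(\mathcal G_t)$ be $\mathbb F$ enlarged at time $0$ by all $U_i$ and $\Theta_i$. By independence, this enlargement preserves martingales, submartingales and class (D), and it makes $\gamma_i$ and $\rho_i$ stopping times. If $H^i$ is a submartingale on $[\tau,\ell]$ and $s\geq\tau$ is a stopping time, then optional sampling gives
\begin{equation}\label{sub}
\E\big[H^i_{(\ell\vee s)\wedge\rho_i}-H^i_{s\wedge\rho_i}\,\big|\,\mathcal G_s\big]\geq0 .
\end{equation}
Next, if $Y$ is continuous on $[0,\infty]$ and of class (D), then
\begin{equation}\label{mod}
\sup\big\{\E|Y_\tau-Y_{\tau'}|:\ |e^{-\tau}-e^{-\tau'}|\leq\varepsilon\big\}\to0\quad\text{as }\varepsilon\to0,
\end{equation}
where $\tau,\tau'$ range over $\mathbb G$-stopping times. This follows from uniform continuity of the paths and uniform integrability.

\section{Games with certain or nearly certain competition}\label{sec3}

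\begin{definition}
A time $\sigma\in\T$ is \emph{sustainable} if
\begin{itemize}
\item[(S1)] $Z^i_t\leq\E_t[Z^i_\sigma]$ on $[0,\sigma]$ for every $i$;
\item[(S2)] almost surely, $F^i_\sigma>0$ for at most one $i$.
\end{itemize}
\end{definition}

For instance, $\sigma=0$ is sustainable unless two players have a strict first-mover advantage at time $0$. Condition (S1) is equivalent to
\begin{equation}\label{S1}
\E[Z^i_\tau]\leq\E[Z^i_{\tau\vee\sigma}]\quad\text{for all }\tau\in\T\text{ and all }i.
\end{equation}

\begin{proposition}\label{largest}
If a sustainable time exists, then there is a largest one, $\sigma^*$. The vector $v$ with $v_i:=\E[Z^i_{\sigma^*}]$ satisfies $v_i\geq Z^i_0$ and $v_i\geq\E[Z^i_\sigma]$ for every sustainable $\sigma$. It is an equilibrium value under certain competition.
\end{proposition}

\begin{proof}
By \eqref{S1}, the maximum of two sustainable times is sustainable. By continuity and uniform integrability, so is an increasing limit of sustainable times. Hence their essential supremum $\sigma^*$ is sustainable, and the inequalities follow from \eqref{S1}.

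Let $\sigma':=\min_i\ell_i(\sigma^*)$. On $\{\sigma'>\sigma^*\}$ we have $Z^i=H^i$ throughout $[\sigma^*,\sigma']$ for every $i$, so $\sigma'$ is sustainable by Assumption~\ref{ass}. Thus $\sigma'=\sigma^*$, which means that $\max_iF^i_{\sigma^*}\geq0$. Let the first player attaining this maximum stop at $\sigma^*$, and let all others stop at $\sigma^*+\delta$. By (S2), Player~$i$ receives $Z^i_{\sigma^*}$. After a unilateral deviation the game still ends at some $\tau\leq\sigma^*+\delta$. By \eqref{mod} and (S1), the deviator then gets at most
\[
\E[Z^i_\tau]\leq\E[Z^i_{\tau\wedge\sigma^*}]+o(1)\leq v_i+o(1)
\]
as $\delta\to0$, uniformly over deviations.
\end{proof}

\begin{theorem}\label{upper}
Consider a sequence of beliefs with $p^k_i\to1$ for all $i$, and corresponding $\varepsilon_k$-equilibria $(\gamma^k_i)$, with $\varepsilon_k\to0$, whose payoff vectors converge to $\bar J$. Let $T_k:=\min_i\gamma_i^k$.
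\begin{itemize}
\item[(a)] If a sustainable time exists, then $\bar J_i\leq v_i$ for all $i$, and $\P(T_k>\sigma^*+\delta)\to0$ for all $\delta>0$.
\item[(b)] Otherwise $T_k\to0$ in probability, and for $n=2$ we have $\bar J=(H^1_0,G^2_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Replacing the beliefs by certainty changes all expected payoffs by $o(1)$, uniformly over strategies. We may thus assume that competition is certain. Let $\iota_k$ be the player who is first in the order $\prec$, and put
\[
\mu^k_i(dt):=\P(T_k\in dt,\ \iota_k=i\mid\F_\infty).
\]
We apply the compactness theorem of Baxter and Chacon \cite{BC} on $[0,\infty]\times\{1,\dots,n\}$. It gives a subsequence and random measures $\mu_i$, with adapted distribution functions and with $\mu:=\sum_i\mu_i$ a probability measure, such that
\[
\E\int Y\,d\mu^k_i\to\E\int Y\,d\mu_i
\]
for every bounded $\F_\infty$-measurable process $Y$ with continuous paths. By truncation this extends to continuous $Y$ of class (D). It also extends to $Y_t\one_{\{t>\tau\}}$ if $\mu(\{\tau\})=0$ on $\{\tau<\infty\}$. Set
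\[
A_t:=\mu((t,\infty]),\qquad \Pi^i(dt):=H^i_t\,\mu(dt)+F^i_t\,\mu_i(dt)\leq Z^i_t\,\mu(dt).
\]
Then $\bar J_i=\E[\Pi^i([0,\infty])]$.

\emph{Step 1.} We claim that, for all $\tau\in\T$,
\begin{equation}\label{part}
\E\big[\Pi^i((\tau,\infty])\mid\F_\tau\big]\geq A_\tau Z^i_\tau .
\end{equation}
Suppose first that $\mu(\{\tau\})=0$ on $\{\tau<\infty\}$. Put $\ell:=\ell_i(\tau)$ and note that $F^i_\ell=(F^i_\tau)^+$. In the $k$th game, let Player~$i$ stop at $\up\ell$ instead of $\gamma_i^k$ on $\{\gamma^k_i>\tau\}$. The payoff is unchanged on $\{T_k<\tau\}\cup\{\tau=\infty\}$, and the probability of $\{\tau\leq T_k\leq\up\tau,\ \tau<\infty\}$ tends to zero. On $\{T_k>\up\tau\}$ the new payoff is
\[
H^i_{(\ell\vee\up\tau)\wedge\rho_i}+(F^i_\tau)^+,
\]
up to an error that vanishes in $L^1$ by \eqref{mod}. The equilibrium property, \eqref{sub} and \eqref{mod} therefore give
\[
\E[\pi_i(\gamma^k_i);\,T_k>\tau]\geq\E[Z^i_\tau;\,T_k>\tau]-o(1).
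\]
In the limit, \eqref{part} holds in expectation. For general $\tau$, the argument applies to $\tau+\delta$ for all but countably many $\delta>0$, and we let $\delta\downarrow0$. Replacing $\tau$ by $\infty$ outside an arbitrary set in $\F_\tau$ gives the conditional form.

\emph{Step 2.} Let $\zeta:=\inf\{t:A_t=0\}$, the right endpoint of the support of $\mu$. Let $S$ be the Snell envelope of $Z^i_{\cdot\wedge\zeta}$, and let $\tau\leq\zeta$ be the first time at which $S=Z^i$. Since the reward is continuous and of class (D), we have $S=\bar S-K$, where $\bar S$ is a uniformly integrable martingale and $K$ is continuous and non-decreasing with $K_0=K_\tau=0$; see \cite{EK}. By \eqref{part},
\[
\E[A_\tau S_\tau]\leq\E\int_{(\tau,\infty]}S\,d\mu=\E[A_\tau S_\tau]-\E\int K\,d\mu .
\]
So $K$ vanishes on the support of $\mu$, and in particular $K_\zeta=0$. Hence $S_t=\E_t[Z^i_\zeta]$. This shows that $\zeta$ satisfies (S1), and that
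\begin{equation}\label{zeta}
\bar J_i\leq\E\int S\,d\mu=\E[Z^i_\zeta].
\end{equation}

\emph{Step 3.} As $\F_0$ is trivial, either $\zeta=0$ a.s.\ or $\zeta>0$ a.s. In the second case take stopping times $\tau_m<\zeta$ increasing to $\zeta$, and put $w^m_i:=\mu_i((\tau_m,\infty])/A_{\tau_m}$. The normalised restriction of $\mu$ to $(\tau_m,\infty]$ defines a randomised stopping time with values in $(\tau_m,\zeta]$. Divide \eqref{part} by $A_{\tau_m}$ and take expectations. Continuity and uniform integrability give
\[
\E[H^i_\zeta+F^i_\zeta w^m_i]\geq\E[H^i_\zeta+(F^i_\zeta)^+]-o(1).
\]
Thus $w^m_i\to1$ in probability on $\{F^i_\zeta>0\}$. Since $\sum_iw^m_i=1$, condition (S2) follows, and $\zeta$ is sustainable.

In case (a) we conclude that $\zeta\leq\sigma^*$, and both claims follow from this, \eqref{zeta} and Proposition~\ref{largest}. In case (b) we must have $\zeta=0$. If moreover $n=2$, then $F^2_0>0$, and Player~2 secures $G^2_0$ by stopping at once. Hence $\mu_2(\{0\})=1$, which gives the stated payoffs.
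\end{proof}

\section{A selection theorem}\label{sec4}

Let $\sigma$ be sustainable. A \emph{fallback} for Player~$i$ is a stopping time $\ell_i\geq\sigma$ such that $\ell_i=\sigma$ on $\{F^i_\sigma>0\}$, $F^i_{\ell_i}\geq0$, and $H^i$ is a submartingale on $[\sigma,\ell_i]$. One example is $\ell_i(\sigma)$. Given fallbacks, define
\[
M^i_t:=\E_t[Z^i_\sigma],\qquad N^i_t:=\E_t\big[F^i_{\ell_i}-(F^i_\sigma)^+\big]\geq0,
\]
and, on $[0,\sigma]$,
\[
a^i:=M^i-H^i\geq0,\qquad b^i:=M^i-G^i+N^i\geq0 .
\]
Here $a^i$ is the harm done to Player~$i$ by a premature stop of a rival. The process $b^i$ measures what Player~$i$ gives up by stopping prematurely. It includes the extra amount $N^i$ that the fallback earns if there turns out to be no rival.

\begin{definition}\label{robust}
A sustainable time $\sigma$ is \emph{robust} if there are fallbacks and a constant $C>0$ such that
\begin{equation}\label{R}
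a^i\leq C\,b^j\quad\text{on }[0,\sigma]\text{ for all }i\neq j .
\end{equation}
The game is \emph{non-degenerate} if there are robust times $\sigma_k$ with $\E[Z^i_{\sigma_k}]\to v_i$ for all $i$.
\end{definition}

Condition \eqref{R} says that nobody can harm a rival at a negligible cost to themselves. It does not involve the beliefs, and $C$ need not be small.

\begin{theorem}\label{lower}
Let $\sigma$ be robust and $q:=\min_iq_i>0$. Then every equilibrium value $\bar J$ satisfies $\bar J_i\geq\E[Z^i_\sigma]$ for all $i$. In every Nash equilibrium, $b^i_{\gamma_i}=0$ a.s.\ on $\{\gamma_i\leq\sigma\}$.
\end{theorem}

\begin{proof}
Fix an $\varepsilon$-equilibrium, and put $s:=\up\sigma$ and $\tau_i:=\up{\ell_i}\geq s$. Extend $a^i$ and $b^i$ by keeping them constant after $\sigma$. Below, $\eta$ denotes a constant multiple of the largest of the suprema in \eqref{mod} for the processes $G^i,H^i,N^i$. Thus $\eta\to0$ as $\varepsilon\to0$, and $\eta=0$ if $\varepsilon=0$. We write $\approx$ and $\gtrsim$ for relations that hold up to an error of $L^1$-norm at most $\eta$.

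\emph{Step 1: the gain from waiting.} Let $\gamma\in\T$, and let $\varphi$ be an $\F_\gamma$-measurable variable with values in $[0,1]$ that vanishes outside $\{\gamma\leq s\}$. We show that
\begin{equation}\label{gain}
\E\big[\varphi\,(\pi_i(\tau_i)-\pi_i(\gamma))\big]\geq q\,\E[\varphi\, b^i_\gamma]-\sum_{j\neq i}\E\big[\varphi\, a^i_{\gamma_j};\ (\gamma,i)\prec(\gamma_j,j),\ \gamma_j\leq s\big]-\eta .
\end{equation}
We may replace $\gamma$ by $\gamma\wedge s$, and we drop the index $i$. By \eqref{pay},
\begin{equation}\label{old}
\pi(\gamma)\approx M_{\gamma\wedge\rho}-a_\rho\,(1-\chi(\gamma))-(M-G)_{\gamma\wedge\sigma}\,\chi(\gamma).
\end{equation}
Likewise $\pi(\tau)\approx H_{(\ell\vee s)\wedge\rho}+F_\ell\,\chi(\tau)$. Considering $\{F_\sigma>0\}$ and its complement separately, we see that
\[
F_\ell\,\chi(\tau)\geq F_\sigma^+\chi(s)+N_\infty\one_{\{\Theta=\emptyset\}} .
\]
Since also $H_{s\wedge\rho}+F^+_\sigma\chi(s)\approx M_{s\wedge\rho}-a_\rho(1-\chi(s))$, it follows that
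\begin{equation}\label{new}
\pi(\tau)\gtrsim\big(H_{(\ell\vee s)\wedge\rho}-H_{s\wedge\rho}\big)+M_{s\wedge\rho}-a_\rho\,(1-\chi(s))+N_\infty\one_{\{\Theta=\emptyset\}} .
\end{equation}
Subtract \eqref{old} from \eqref{new}, multiply by $\varphi$ and take expectations. The increment of $H$ contributes a non-negative amount by \eqref{sub}, and $M_{s\wedge\rho}-M_{\gamma\wedge\rho}$ contributes zero. As $\chi\geq\one_{\{\Theta=\emptyset\}}$ and $\Theta$ is independent of $\F_\infty$,
\[
\E\Big[\varphi\big((M-G)_{\gamma\wedge\sigma}\,\chi(\gamma)+N_\infty\one_{\{\Theta=\emptyset\}}\big)\Big]\geq q\,\E\Big[\varphi\big((M-G)_{\gamma\wedge\sigma}+N_\gamma\big)\Big]\geq q\,\E[\varphi\, b_\gamma]-\eta .
\]
The remaining term is $-\E[\varphi\,a_\rho(\chi(\gamma)-\chi(s))]$. If $\chi(\gamma)\neq\chi(s)$, then $\rho=\gamma_j\leq s$ for some $j$ with $(\gamma,i)\prec(\gamma_j,j)$. This proves \eqref{gain}. Taking expectations directly in \eqref{new} and using \eqref{R}, we also obtain
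\begin{equation}\label{secure}
J_i(\tau_i)\geq\E[Z^i_\sigma]-C\sum_{j\neq i}\E[b^j_{\gamma_j};\,\gamma_j\leq s]-\eta .
\end{equation}

\emph{Step 2: ordering the stops.} Let $|\cdot|$ denote Lebesgue measure on $(0,1)$. The total stopping mass that precedes $\gamma_i(u)$ is
\[
m_i(u):=u+\sum_{j\neq i}\big|\{w:(\gamma_j(w),j)\prec(\gamma_i(u),i)\}\big|\in[0,n].
\]
This variable is $\F_{\gamma_i(u)}$-measurable. Fix $j\neq i$, a level $w$ and a sample point. The levels $u$ with $(\gamma_i(u),i)\prec(\gamma_j(w),j)$ form an interval with endpoints $0$ and some $\bar u$. For $u$ in this interval,
\[
m_j(w)-m_i(u)\geq\bar u-u .
\]
Indeed, Player~$i$ contributes $\bar u$ to $m_j(w)$ and $u$ to $m_i(u)$, and every other player contributes at least as much to $m_j(w)$ as to $m_i(u)$. Hence, for $\lambda>0$,
\begin{equation}\label{order}
\int_0^1e^{\lambda m_i(u)}\one_{\{(\gamma_i(u),i)\prec(\gamma_j(w),j)\}}\,du\leq\frac1\lambda\,e^{\lambda m_j(w)} .
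\end{equation}

\emph{Step 3: summing the incentive constraints.} Let $R_i(u):=\sup_\tau J_i(\tau)-J_i(\gamma_i(u))$, with the supremum over $\TT$-valued stopping times. Then $R_i\geq0$ and $\int_0^1R_i(u)\,du\leq\varepsilon$. For $\gamma=\gamma_i(u)$, the left-hand side of \eqref{gain} is at most $R_i(u)$. If $\varphi=\one_D$, this holds because $\tau_i\one_D+\gamma\one_{D^c}$ is a $\TT$-valued stopping time. The general case follows by integrating over the level sets of $\varphi$.

Now choose
\[
\lambda:=\frac{2nC}q,\qquad\varphi_i(u):=e^{\lambda(m_i(u)-n)}\one_{\{\gamma_i(u)\leq s\}},\qquad Q_i:=\int_0^1\E\big[\varphi_i(u)\,b^i_{\gamma_i(u)}\big]\,du<\infty .
\]
Integrate \eqref{gain} over $u$, and condition on $U_j=w$ in the $j$th term of the sum. By \eqref{R} and \eqref{order},
\[
q\,Q_i\leq\frac C\lambda\sum_{j\neq i}Q_j+\varepsilon+\eta .
\]
Summing over $i$ gives $\sum_iQ_i\leq2n(\varepsilon+\eta)/q$, and therefore
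\begin{equation}\label{small}
\sum_i\E[b^i_{\gamma_i};\,\gamma_i\leq s]\leq\frac{2n}q\,e^{\lambda n}(\varepsilon+\eta).
\end{equation}
For $\varepsilon=0$ this is the second claim. The first follows from $J_i(\gamma_i)\geq J_i(\tau_i)-\varepsilon$, \eqref{secure} and \eqref{small} on letting $\varepsilon\to0$.
\end{proof}

\begin{theorem}[Selection]\label{main}
Assume that a sustainable time exists, and let $v$ be as in Proposition~\ref{largest}.
\begin{itemize}
\item[(i)] Under certain competition, $v$ is an equilibrium value, and every equilibrium value is at most $v$ in each coordinate.
\item[(ii)] If the game is non-degenerate and $q_i>0$ for all $i$, then every equilibrium value is at least $v$ in each coordinate.
\item[(iii)] If the game is non-degenerate, then along any sequence of beliefs with $q_i>0$ and $p_i\to1$ for all $i$, the set of equilibrium values converges to $\{v\}$ in the Hausdorff distance.
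\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{largest} and Theorem~\ref{upper}, and part (ii) from Theorem~\ref{lower}. In (iii), the sets are non-empty by Lemma~\ref{exist}, and they are uniformly bounded. Let $\bar J$ be a limit of equilibrium values along a subsequence of the beliefs. By a diagonal choice, $\bar J$ is a limit of the kind considered in Theorem~\ref{upper}, so $\bar J\leq v$. By (ii), $\bar J\geq v$.
\end{proof}

\begin{rem}
The timing is selected as well if $\sigma^*$ is robust and $G^i_t<\E_t[Z^i_{\sigma^*}]$ for all $t<\sigma^*$ and all $i$. In a Nash equilibrium with $q>0$, nobody then stops before $\sigma^*$, by Theorem~\ref{lower}. By Theorem~\ref{upper}, the first stop in such equilibria converges to $\sigma^*$ in probability as competition becomes certain.
\end{rem}

\section{Diffusion games with asymmetry and consolation}\label{sec5}

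We turn to the model of \cite{EW}, allowing any number of players. Let $X$ be a diffusion on an open interval $\I$ with inaccessible endpoints, started at $x$. Its drift and its strictly positive diffusion coefficient are assumed continuous, and $\mathbb F$ is its augmented filtration. Let $r>0$, and let $0\leq h_i\leq g_i$ be continuous functions with $g_i\not\equiv0$ such that, for all $y\in\I$,
\[
\E_y\Big[\sup_{t\geq0}e^{-rt}g_i(X_t)\Big]<\infty\quad\text{and}\quad e^{-rt}g_i(X_t)\to0\quad\P_y\text{-a.s.}
\]
With $V^f(y):=\sup_\tau\E_y[e^{-r\tau}f(X_\tau)]$, the payoffs are
\[
G^i_t=e^{-rt}g_i(X_t),\qquad H^i_t=e^{-rt}V^{h_i}(X_t).
\]
By optimal stopping theory \cite{DK,EK}, $H^i$ is a continuous supermartingale of class (D) that vanishes at $\infty$, and it is a martingale while $V^{h_i}(X)>h_i(X)$. Since $g_i<V^{h_i}$ implies $h_i<V^{h_i}$, Assumption~\ref{ass} holds.

Let $z_i:=g_i\vee V^{h_i}$, and define the open \emph{preemption region}
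\[
\mathcal P:=\{y\in\I:\ g_i(y)>V^{h_i}(y)\text{ for at least two }i\}.
\]
Call an open interval $\OO\subseteq\I$ containing $x$, with exit time $\tau_\OO$, \emph{admissible} if neither of its endpoints lies in $\mathcal P$ and
\begin{equation}\label{chord}
\E_y\big[e^{-r\tau_\OO}z_i(X_{\tau_\OO})\big]\geq z_i(y)\quad\text{for all }y\in\OO\text{ and all }i.
\end{equation}

\begin{theorem}\label{diff}
In the setting of this section, assume that consolation is strictly partial, that is, $h_i<g_i$ on $\{h_i>0\}$ for every $i$.
\begin{itemize}
\item[(a)] If an admissible interval exists, then there is a largest one, and $\sigma^*$ is its exit time. If none exists, then $\sigma^*=0$ for $x\notin\mathcal P$, and no time is sustainable for $x\in\mathcal P$.
\item[(b)] Whenever $\sigma^*$ exists it is robust, so all conclusions of Theorem~\ref{main} hold.
\item[(c)] For $n=2$ and every $x$, the equilibrium values converge to a single point as $p_1,p_2\uparrow1$. This point is $v$ if $\sigma^*$ exists, and $(V^{h_1}(x),g_2(x))$ otherwise.
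\end{itemize}
\end{theorem}

\begin{proof}
(a) By the Markov property, the exit time from an admissible interval is sustainable. It remains to show that every sustainable $\sigma>0$ is bounded by such an exit time. Let $x_-$ and $x_+$ be the essential infimum and supremum of $\{X_t:t<\sigma\}$, and let $\OO:=(x_-,x_+)$. As $X$ immediately visits both sides of each point that it hits, we have $x\in\OO$ and $\sigma\leq\tau_\OO$. Each $y\in\OO$ is hit strictly before $\sigma$ with positive probability.

Suppose that $x_+\in\mathcal P$, and choose $\delta>0$ with $[x_+-2\delta,x_+]\subseteq\mathcal P\cap(x,\infty)$. With positive probability, $X$ hits $x_+-\delta$ before $\sigma$ and then reaches $x_+$ before $x_+-2\delta$. On this event $X_\sigma\in\mathcal P$, contrary to (S2). The same argument applies to $x_-$.

Let $w(y):=\sup_{\tau\leq\tau_\OO}\E_y[e^{-r\tau}z_i(X_\tau)]$ and $S_t:=e^{-r(t\wedge\tau_\OO)}w(X_{t\wedge\tau_\OO})$. By \eqref{S1}, the supremum defining $w(x)$ may be restricted to $\tau\geq\sigma$. Hence the supermartingale $S$ is a martingale on $[0,\sigma]$. On $\OO$ the function $w$ is $r$-excessive, so it is locally a difference of convex functions \cite{DK}. By the It\^o--Tanaka formula, the compensator of $S$ is
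\[
\int_\OO\nu(dy)\int_0^{t\wedge\tau_\OO}e^{-rs}\,dL^y_s
\]
for a non-negative measure $\nu$, where $L^y$ is the local time at $y$. Since $\P(L^y_\sigma>0)>0$ for every $y\in\OO$, we must have $\nu=0$. Thus $S$ is a uniformly integrable martingale, which gives \eqref{chord}.

(b) Write $\sigma=\sigma^*$. On $\{F^j_\sigma>0\}$ let $\ell_j:=\sigma$. Elsewhere, let $\ell_j$ be the first time from $\sigma$ onwards at which $X$ lies in $\{V^{h_j}=h_j\}$ if $h_j\not\equiv0$, and in $\{V^{g_j}=g_j\}$ if $h_j\equiv0$. Then $H^j$ is a martingale on $[\sigma,\ell_j]$, and $F^j_{\ell_j}=e^{-r\ell_j}(g_j-h_j)(X_{\ell_j})\geq0$ on $\{F^j_\sigma\leq0\}$. So $\ell_j$ is a fallback, and the strong Markov property gives
\[
N^j_\sigma=e^{-r\sigma}d_j(X_\sigma)\one_{\{F^j_\sigma\leq0\}}
\]
for a function $d_j$. This function is strictly positive. If $h_j\equiv0$, it equals $V^{g_j}$. Otherwise $V^{h_j}>0$ everywhere, so with positive probability the fallback stops at a point where $h_j>0$, and there $g_j>h_j$.

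By (a), $X_\sigma$ takes at most two values on $\{\sigma<\infty\}$. Together with (S2), this gives a constant $C$ such that $(F^i_\sigma)^+\leq CN^j_\sigma$ for all $i\neq j$. Since $H^i$ is a supermartingale, on $[0,\sigma]$ we have
\[
a^i_t\leq\E_t[(F^i_\sigma)^+]\leq CN^j_t\leq Cb^j_t .
\]

(c) This follows from (b), Lemma~\ref{exist} and Theorem~\ref{upper}(b).
\end{proof}

\begin{example}
Let $X$ be a geometric Brownian motion with drift below $r$, and let $\beta>1$ be such that $e^{-rt}X_t^\beta$ is a martingale. Take two players with $g_i(y)=(y-K_i)^+$ and $h_i(y)=(y-L_i)^+$, where $0<K_i<L_i$, as in \cite[Example 5.1]{EW}. Let $x_i$ be the point where $g_i$ crosses $V^{h_i}$, and suppose that $x_2\leq x_1$; the other case is symmetric. Then $\mathcal P=(x_1,\infty)$. The ratio $z_1(y)/y^\beta$ is constant up to $x_1$. The ratio $z_2(y)/y^\beta$ is non-decreasing up to $\beta K_2/(\beta-1)$ and strictly decreasing afterwards. For $x$ below
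\[
x^*:=x_1\wedge\frac{\beta K_2}{\beta-1},
\]
the largest admissible interval is therefore $(0,x^*)$. All equilibrium values converge to $\big(V^{h_1}(x),\,g_2(x^*)(x/x^*)^\beta\big)$.
\end{example}

\begin{example}\label{putcall}
Consider a put--call game as in \cite[Example 5.2]{EW}, but with overlapping strikes. Let $X$ be a standard Brownian motion, $x=0$, $r=\frac12$, $h_1=h_2=0$, and
\[
g_1(y)=(k-y)^+,\qquad g_2(y)=(y+k)^+,\qquad k>0 .
\]
Here $\mathcal P=(-k,k)$. By symmetry, the largest admissible interval has the form $(-c,c)$, and $c<\infty$ since $z_i(0)>0$. For $i=2$, the left-hand side of \eqref{chord} is the convex function $(c+k)\sinh(y+c)/\sinh(2c)$. It dominates $g_2$ exactly when its slope at $c$ is at most one, that is, when
\[
c+k\leq\tanh(2c).
\]
This inequality implies $c>k$. It has a positive solution if and only if
\[
k\leq k_0:=\tfrac1{\sqrt2}-\tfrac12\log(1+\sqrt2)\approx0.266 .
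\]
For $k<k_0$, equality holds at two points $c_-<c_+$. Under certain competition, each of them gives a Nash equilibrium by smooth fit: Player~1 stops at $-c_\pm$, Player~2 stops at $c_\pm$, and each receives $(c_\pm+k)/(2\cosh c_\pm)$. Immediate stopping by both is a third Nash equilibrium. By Theorem~\ref{diff}, ghosts select $c_+$. For $k=0.2$, the three payoff vectors are $(0,0.2)$ and approximately $(0.21,0.21)$ and $(0.35,0.35)$, and only the last survives. For $k>k_0$ the selected value drops to $(0,k)$.
\end{example}

\begin{rem}
None of the following three hypotheses can be omitted from Theorem~\ref{main}.

\emph{Priority.} In Example~\ref{putcall} with $k<k_0$, let ties be split evenly, as in \cite{DE}. Immediate stopping by both pays $(1-p_i/2)k$, and waiting pays at most $(1-p_i)V^{g_i}(0)$. This inferior equilibrium thus persists for $p_1,p_2$ close to one. In the proof, priority enters through \eqref{order}.

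\emph{Doubt on both sides.} Start the same example at $x=-k$, so that $v_2>0$, and take $p_2=1$. Let Player~1 stop at time $0$ and Player~2 at time $\delta$. Player~2 cannot get more than $0$. Player~1 cannot get more than $\max\{2k,(1-p_1)V^{g_1}(-k)\}+o(1)$ as $\delta\to0$. Hence $(2k,0)$ is an equilibrium value for all $p_1$ close to one.

\emph{Non-degeneracy.} Take deterministic payoffs with $H^1=0$ and with $G^1\geq0$ strictly increasing on $[0,1]$. Let $G^2=H^2$ equal $1$ on $[0,1]$ and decrease strictly afterwards. Then $v=(G^1_1,1)$. For $t\in(0,1)$, let Player~2 stop at $t$ and Player~1 slightly earlier. This shows that $(G^1_t,1)$ is an equilibrium value whenever $(1-p_1)\max G^1\leq G^1_t$.
\end{rem}

\section{Games with general consolation}\label{sec6}

We return to the setting of Section~\ref{sec2}. Let $B\geq0$ be a continuous supermartingale of class (D), with $B_\infty=0$, such that for all $i$
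\begin{equation}\label{B}
B\geq F^i\quad\text{and}\quad H^i+B\text{ is a supermartingale.}
\end{equation}
If the $H^i$ are supermartingales, as in the model of \cite{EW} in any dimension, one may take the Snell envelope of $\max_i(F^i)^+$. For $\theta\geq0$, the \emph{$\theta$-game} is obtained by replacing each $G^i$ with $G^i+\theta B$, so that the first stopper receives a bonus. It again satisfies Assumption~\ref{ass}.

\begin{theorem}\label{generic}
Assume \eqref{B}. For all but countably many $\theta\geq0$, the $\theta$-game either has no sustainable time or is non-degenerate.
\end{theorem}

\begin{proof}
Let $\theta'>\theta$, and let $\sigma$ be sustainable in the $\theta'$-game. We show that $\sigma$ is robust in the $\theta$-game, to which $G^i,F^i,Z^i,M^i$ and $\ell_i(\cdot)$ refer in this proof. The events $D_j:=\{F^j_\sigma+(\theta'-\theta)B_\sigma>0\}$ are disjoint by (S2). On $[0,\sigma]$ put
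\[
W^j_t:=B_t-\E_t[B_\sigma\one_{D_j}]\geq0 .
\]
Passing from $\theta$ to $\theta'$ increases $Z^j_\sigma$ by at most $(\theta'-\theta)B_\sigma\one_{D_j}$. Condition (S1) in the $\theta'$-game therefore gives
\begin{equation}\label{gap}
M^j-G^j\geq(\theta'-\theta)W^j\geq0\quad\text{on }[0,\sigma].
\end{equation}
For a stopping time $\tau\leq\sigma$, it follows that $H^j\leq M^j$ at time $\ell_j(\tau)\wedge\sigma$. By Assumption~\ref{ass}, $H^j_\tau\leq M^j_\tau$ as well. So (S1) holds in the $\theta$-game, and (S2) is inherited. For $i\neq j$, \eqref{B} yields
\[
a^i_t=\E_t[(F^i_\sigma)^+]+\E_t[H^i_\sigma]-H^i_t\leq(1+\theta)\E_t[B_\sigma\one_{D_i}]+B_t-\E_t[B_\sigma]\leq(1+\theta)W^j_t .
\]
Together with \eqref{gap}, this proves \eqref{R}.

Consequently, the values of $\theta$ that admit a sustainable time form an interval, on which $\sigma^*(\theta)$ is non-increasing. Discard the right endpoint of this interval and the countably many discontinuities of $\theta\mapsto\E[e^{-\sigma^*(\theta)}]$. For every remaining $\theta$ in the interval, the times $\sigma^*(\theta+1/k)$, with $k$ large, are robust in the $\theta$-game and increase to $\sigma^*(\theta)$. Their payoffs converge by uniform integrability.
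\end{proof}

The exceptional set may contain $\theta=0$. For the model in which the selection problem first arose, we therefore check non-degeneracy directly.

\begin{example}
Consider the investment duopoly of \cite{HK} and \cite{PK}, the stochastic version of the game in \cite{FT}, with ties resolved by priority. Let $X$ be a geometric Brownian motion with drift below $r>0$, and let $\beta>1$ be as in Section~\ref{sec5}. The capitalised profit of a firm is $D_{ab}X$, where $a,b\in\{0,1\}$ indicate whether the firm and its rival have invested, and $D_{10}>D_{11}>D_{00}>D_{01}$. The investment costs are $0<K_1\leq K_2$. Put
\[
j_i(y):=(D_{11}-D_{00})y-K_i,\qquad y_i:=\frac{\beta}{\beta-1}\,\frac{K_i}{D_{11}-D_{01}},\qquad y^*:=\frac{\beta}{\beta-1}\,\frac{K_1}{D_{11}-D_{00}} .
\]
Net of $D_{00}y$, the payoffs of the leader and of the follower are
\begin{align*}
g_i(y)&=j_i(y)+(D_{10}-D_{11})\big(y-y_{3-i}(y/y_{3-i})^\beta\big)&&\text{for }y<y_{3-i},\\
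f_i(y)&=(D_{01}-D_{00})y+\big((D_{11}-D_{01})y_i-K_i\big)(y/y_i)^\beta&&\text{for }y<y_i,
\end{align*}
and each equals the joint investment payoff $j_i$ elsewhere. Take $G^i_t=e^{-rt}g_i(X_t)$ and $H^i_t=e^{-rt}f_i(X_t)$. Since $g_i$ does not depend on the beliefs, a ghost is here a firm that would follow but never lead. Assumption~\ref{ass} holds, because $g_i<f_i$ only below $y_i$, where $H^i$ is a submartingale.

Let $u_i^c(y):=j_i(c)(y/c)^\beta$ be the value of joint investment at the hitting time $\tau_c$ of the level $c$. Assume that $x<y^*$ and
\begin{equation}\label{joint}
y_2<y^*\quad\text{and}\quad u_i^{y^*}>g_i\ \text{ on }(0,y_2],\quad i=1,2 .
\end{equation}
This is the strict form of the usual condition for a joint investment equilibrium.

Let $c<y^*$ be close to $y^*$. The ratio $f_i(y)/y^\beta$ increases on $(0,y^*]$, and $f_i$ is Lipschitz, so $0\leq u^c_i(y)-f_i(y)\leq C(c-y)$ on $(0,c]$ for some $C$. On $(0,y_2]$ the difference $u_i^c-g_i$ is bounded away from zero, by \eqref{joint} and because it tends to $K_i$ at $0$. On $[y_2,c]$ we have $g_i=j_i$, and $j_i(y)/y^\beta$ has a strictly positive derivative. Hence $u^c_i(y)-g_i(y)\geq\delta(c-y)$ on $(0,c]$ for some $\delta>0$. Thus $\tau_c$ is robust.

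Letting $c\uparrow y^*$, we see that $\tau_{y^*}$ is sustainable. It maximises $\E[Z^1_\tau]$, and any delay is strictly worse, because the discounted $j_1$ has strictly negative drift near and above $y^*$. By \eqref{S1}, $\sigma^*=\tau_{y^*}$. The game is therefore non-degenerate, and ghosts select joint investment at $y^*$.

If $K_1=K_2$, then $v_i=\sup_\tau\E[Z^i_\tau]$ bounds the payoff of each firm, whether or not the rival is present. In that case, for \emph{all} $p_1,p_2<1$, joint investment at $y^*$ is the only Nash equilibrium. Indeed, Theorem~\ref{lower} excludes earlier stops and guarantees $v_i$, while a later stop earns strictly less than $v_i$ against a ghost. Under certain competition, by contrast, joint investment at any $c<y^*$ close to $y^*$ is also an equilibrium, and there may be a preemptive one besides \cite{FT,HK}.
\end{example}

\begin{rem}
For fixed beliefs our results give in general only a lower bound. We do not prove that exact Nash equilibria always exist, and we do not solve the variational problem for fixed $(p_1,p_2)$ raised at the end of \cite{EW}. Under the assumptions of Theorem~\ref{diff}, we do determine the limit that any equilibrium value functions must have as $p_1,p_2\uparrow1$.
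\end{rem}

\end{document}
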